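\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{mathrsfs}
\usepackage{enumerate}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}
\newcommand{\clco}{\overline{\mathrm{co}}\,}

\title{On the Continuity of Uncertain Expected Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine what continuity axioms imply for an expected utility function that is uncertain, as in the Dekel--Lipman--Rustichini model of preference for flexibility and the Gul--Pesendorfer model of random choice. Prizes form a separable metric space, and lotteries have compact support. A weak order on finite menus is independent, monotone, and sequentially continuous in Hosoya's sense if and only if it has a countably additive representation by a random upper semicontinuous utility function, with values in $[-\infty,\infty[$, that has local integrable upper bounds and a finite continuous mean. The same holds on compact menus once a separability condition is added to the representation. For locally compact prize spaces, maximization of such a function without ties characterizes the Gul--Pesendorfer axioms with sequential continuity, and in each model one further axiom characterizes continuous realizations (with local integrable bounds in the menu model). For prizes in $[0,1]$, the value $-\infty$ cannot be avoided on compact menus, and no topology on menus characterizes continuous realizations.
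\end{abstract}

\section{Introduction}
The theorem of von Neumann and Morgenstern (1944) is silent on the continuity of the utility function $u$ on the prize space $X$. Grandmont (1972) obtained a continuous $u$ from the weak* closedness of the weak order, but this axiom also makes $u$ bounded. Hosoya (2023) required closedness only on each member of a suitable increasing sequence of closed sets of prizes. He proved that, for compact-support lotteries on a separable metric space, this ``sequential continuity'' is exactly what makes $u$ continuous.

In two standard models, the utility function is itself uncertain. In Dekel, Lipman and Rustichini (2001), the decision maker chooses a menu $A$ of lotteries before learning her utility function $u_\omega$, and evaluates it by
\[\int \max_{P\in A}E_P[u_\omega]\,d\mu(\omega).\]
In Gul and Pesendorfer (2006), we observe how often each lottery in $A$ attains this maximum. Both models were axiomatized for finitely many prizes, whereas applications involve money or continuation problems. For infinite $X$, the extensions known to us either give only a finitely additive $\mu$, or add restrictions that confine $u_\omega$ to a small set of functions. Two questions therefore arise. Do the original axioms give a countably additive representation? And does the continuity axiom make $u_\omega$ continuous, as it does in the theorems of Grandmont and Hosoya?

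We show that the first answer is yes, provided that $u_\omega$ may be upper semicontinuous with values in $[-\infty,\infty[$, and that the second answer is no. What the axiom makes continuous is the {\it mean} of $u_\omega$. A simple illustration is an uncertain aspiration level: $\omega$ is uniform on $X=[0,1]$, and $u_\omega(x)$ is $1$ if $x\ge\omega$ and $0$ otherwise. Almost every realization jumps, but the mean is $x$, and the weak order on menus is closed.

Let $X$ be a separable metric space, and let lotteries have compact support. We first prove that independence, monotonicity and sequential continuity on finite menus characterize representation by an upper semicontinuous random utility with local integrable upper bounds and a finite continuous mean. The representation is countably additive and essentially unique (Theorem 1). On compact menus, the same axioms characterize the members of this class that satisfy a separability condition (Theorem 2). We then prove a countably additive version of the Gul--Pesendorfer theorem. If $X$ is locally compact, its random utility can be taken from the class of Theorem 1 (Theorem 3).

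Next, for locally compact $X$, we identify the additional axiom that characterizes continuous realizations in each model; in the menu model they come with local integrable bounds (Theorem 4). Finally, we show that the conclusions are sharp even for $X=[0,1]$. Some weak order on compact menus satisfies the axioms and has no countably additive representation by real-valued utility functions at all, and there is no topology in which closedness characterizes continuous realizations (Theorem 5).

Section 2 contains the definitions and the basic lemmas, Section 3 the five theorems, and Section 4 a comparison with earlier work.

\section{Preliminaries}
Throughout, $(X,d)$ is a separable metric space, and $a,b$ are two fixed distinct points of $X$. A {\bf lottery} is a Borel probability measure on $X$ with compact support, and it is {\bf simple} if the support is finite. We write $\delta_x$ for the lottery that gives $x$ for sure. The weak* topology on lotteries is induced by the Prohorov metric $\pi$. Recall that $\pi((1-t)P+tR,P)\le t$, and that moving every prize by at most $r$ moves a lottery by at most $r$.

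A {\bf menu} is a nonempty compact set of lotteries whose supports lie in one compact subset of $X$. Let $\mathscr{M}_c$ be the set of menus and $\mathscr{M}_f$ the set of finite menus, both with the Hausdorff metric. The letter $\mathscr{M}$ stands for either of them. We identify $P$ with $\{P\}$, and put $(1-t)A+tB=\{(1-t)P+tQ\,|\,P\in A,Q\in B\}$. Mixtures and unions of menus are continuous operations. A lottery or a menu is {\bf on} $Y$ if all supports involved lie in $Y$. We write
\[h_A(f)=\sup_{P\in A}E_P[f].\]
Let $f:X\to[-\infty,\infty[$ be upper semicontinuous and bounded above on a closed set $Y$. If $P_k$ are lotteries on $Y$ and $\pi(P_k,A)\to0$ for a menu $A$, then the portmanteau theorem and the compactness of $A$ give
\begin{equation}\label{port}
\limsup_kE_{P_k}[f]\le h_A(f).
\end{equation}

An {\bf exhaustion} is a sequence $(X_n)$ of closed sets with union $X$ such that $X_n$ lies in the interior of $X_{n+1}$. Every compact set then lies in some $X_n$. By discarding terms, we always assume that $a,b\in X_1$.

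A weak order $\succsim$ on $\mathscr{M}$ is {\bf independent} if $A\succ B$ implies $(1-t)A+tC\succ(1-t)B+tC$ for all $C$ and $t\in[0,1[$, and {\bf monotone} if $B\subset A$ implies $A\succsim B$. Following Hosoya (2023), it is {\bf sequentially continuous} if, for some exhaustion $(X_n)$, its restriction to the menus on each $X_n$ is closed. For compact $X$, this just means that $\succsim$ is closed.

A {\bf random choice rule} $\rho$ assigns to each $A\in\mathscr{M}_f$ a probability $\rho_A$ on $A$. It is {\bf monotone} if $\rho_A(P)\le\rho_B(P)$ whenever $P\in B\subset A$. It is {\bf linear} if $\rho_{(1-t)A+tR}((1-t)P+tR)=\rho_A(P)$ for every lottery $R$ and $t\in[0,1[$. It is {\bf extreme} if $\rho_A$ is concentrated on the extreme points of the convex hull of $A$. It is {\bf sequentially continuous} if, for some exhaustion $(X_n)$, $\rho_{A_k}$ converges weakly to $\rho_A$ whenever $A_k\to A$ among the finite menus on one $X_n$. For finite $X$, these are the four axioms of Gul and Pesendorfer (2006).

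A {\bf random utility} consists of a complete, countably additive probability space $(\Omega,\mu)$ and a jointly measurable function $u:\Omega\times X\to[-\infty,\infty[$ such that every realization $u_\omega$ is upper semicontinuous. We usually suppress $\omega$. We say that $u$ {\bf represents} a weak order on $\mathscr{M}$ if $h_A(u)$ is integrable for all $A\in\mathscr{M}$ and
\[U_u(A)=\int h_A(u)\,d\mu\]
represents it. We say that $\rho$ {\bf maximizes} $u$ if, for all $P\in A\in\mathscr{M}_f$,
\[\rho_A(P)=\mu\big(E_P[u]>E_Q[u]\mbox{ for all }Q\in A\setminus\{P\}\big).\]
In that case ties have probability zero. We use three properties of a random utility $u$.
\begin{itemize}
\item It is {\bf mean-continuous} if every point of $X$ has a neighborhood on which $u$ is bounded above by one integrable random variable, and the mean $\bar u(x)=\int u(x)\,d\mu$ is finite and continuous.
\item It is {\bf stochastically continuous} if $E_P[u]$ is almost surely finite for each $P$, and there is an exhaustion $(X_n)$ such that, for each $n$, $u$ is almost surely bounded above on $X_n$ and $P\mapsto E_P[u]$ is continuous in probability on the lotteries on $X_n$.
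\item It is {\bf menu-separable} if every menu $A$ has a countable subset $A_0$ such that $h_A(u)=h_{A_0}(u)$ almost surely. This is automatic if the realizations are real-valued and continuous.
\end{itemize}

\head{Lemma 1} Let $u$ be mean-continuous. Then there is an exhaustion $(X_n)$ with the following properties for every $n$.
\begin{enumerate}[1)]
\item $u$ has an integrable upper bound on $X_n$, and $P\mapsto E_P[u]$ maps the lotteries on $X_n$ continuously into $L^1(\mu)$.
\item $U_u$ is finite and continuous on the finite menus on $X_n$. If $u$ is menu-separable, this holds on all menus on $X_n$.
\end{enumerate}
In particular, $u$ is stochastically continuous.

\head{Proof} Cover $X$ by countably many open balls $B(x_i,r_i)$ such that, on $B(x_i,2r_i)$, $u$ has an integrable upper bound and $\bar u$ is bounded. The sets
\[X_n=\bigcup_{i\le n}\{x\,|\,d(x,x_i)\le(2-1/n)r_i\}\]
form an exhaustion. On $X_n$, $\bar u$ is bounded and $u\le M_n$ for an integrable $M_n$.

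Let $P_k\to P$ on $X_n$. By Fubini's theorem, $E_P[u]$ is integrable with integral $E_P[\bar u]$. Hence, the integral of $E_{P_k}[u]-E_P[u]$ tends to zero. The positive part of this difference is at most $M_n-E_P[u]$, and tends to zero almost surely by (\ref{port}). Thus the positive part tends to zero in $L^1$, and so does the difference. This proves 1).

Let $A_k\to A$ on $X_n$, in either case of 2). By (\ref{port}), $\limsup_kh_{A_k}(u)\le h_A(u)$ almost surely, and Fatou's lemma gives $\limsup_kU_u(A_k)\le U_u(A)$. If $B\subset A$ is finite, we approximate its members by members of $A_k$, and 1) gives $\liminf_kU_u(A_k)\ge U_u(B)$. The supremum of $U_u(B)$ over these $B$ is $U_u(A)$, by monotone convergence. $\blacksquare$

\vspace{12pt}
The next two lemmas construct a random utility from its values at countably many prizes. Fix an exhaustion $(X_n)$ and a countable dense set $D\subset X$ that contains $a,b$. Let $\mathscr{Q}_n$ be the set of simple lotteries on $D\cap X_n$, and let $\mathscr{Q}=\bigcup_n\mathscr{Q}_n$. Every lottery on $X_n$ is a limit of members of $\mathscr{Q}_{n+1}$. For $v:D\to\mathbb{R}$, define the upper semicontinuous function
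\[v^*(x)=\lim_{k\to\infty}\sup\{v(y)\,|\,y\in D,\ d(x,y)<1/k\}.\]
For a menu $A$ on $X_n$, define
\[S_k(A)=\sup\{E_Q[v]\,|\,Q\in\mathscr{Q}_{n+1},\ \pi(Q,A)<1/k\}.\]
This supremum does not change if $Q$ is restricted to the countably many lotteries with rational weights.

\head{Lemma 2} Suppose that $v$ is bounded above on every $D\cap X_n$. Then $v^*\le\sup_{D\cap X_{n+1}}v$ on $X_n$, and $S_k(A)$ decreases to $h_A(v^*)$ for every menu $A$ on $X_n$.

\head{Proof} The bound holds because $X_n$ lies in the interior of $X_{n+1}$. Since $v\le v^*$ on $D$, (\ref{port}) gives $\lim_kS_k(A)\le h_A(v^*)$.

Conversely, let $P\in A$ with $E_P[v^*]>-\infty$. Partition the support of $P$ into finitely many Borel sets $E_i$ of diameter less than $1/(4k)$, and discard those of measure zero. Each $s_i=\sup_{E_i}v^*$ is finite. There is $y_i\in D\cap X_{n+1}$ within $1/(4k)$ of $E_i$ such that $v(y_i)>s_i-1/k$. The lottery $Q=\sum_iP(E_i)\delta_{y_i}$ satisfies $\pi(Q,P)<1/k$ and $E_Q[v]>E_P[v^*]-1/k$. Hence, $\lim_kS_k(A)\ge E_P[v^*]$. $\blacksquare$

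\head{Lemma 3} Let $v(x)$, $x\in D$, be real random variables on a complete probability space. Suppose that the following holds for every $n$.
\begin{itemize}
\item[$(*)$] If finite menus $A_k,B_k\subset\mathscr{Q}_n$ converge to the same single lottery, then $h_{A_k}(v)-h_{B_k}(v)\to0$ in probability.
\end{itemize}
Then, after $v$ is replaced by $0$ on a null set, $v$ is bounded above on every $D\cap X_n$, and $u=v^*$ is a stochastically continuous random utility. Moreover, $u=v$ on $D$ almost surely.

\head{Proof} Fix a lottery $P$ on $X_n$, write $S_k=S_k(P)$, and take any $Q_k\in\mathscr{Q}_{n+1}$ with $\pi(Q_k,P)<1/k$. By $(*)$, applied to pairs of subsequences, $(E_{Q_k}[v])$ is Cauchy in probability. It therefore converges in probability to a real random variable $Z$.

Since $S_k$ is a countable supremum, there is a finite $A_k\subset\mathscr{Q}_{n+1}$, containing $Q_k$ and lying within $1/k$ of $P$, such that
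\[h_{A_k}(v)-E_{Q_k}[v]\ge\min\{1,S_k-E_{Q_k}[v]\}-1/k\]
with probability at least $1-1/k$. By $(*)$, the left-hand side tends to zero in probability, and hence so does the nonnegative minimum on the right. Passing to a subsequence, we see that the decreasing sequence $(S_k)$ tends to $Z$ almost surely.

In particular, almost surely some $S_k$ is finite. For each $k$, there is $t>0$ such that $\pi((1-t)Q_k+t\delta_x,P)<1/k$ for all $x$. Thus the finiteness of $S_k$ implies that $v$ is bounded above on $D\cap X_{n+1}$. As $n$ is arbitrary, the first claim follows. The function $u=v^*$ is jointly measurable by its definition, and Lemma 2 shows that it is a random utility, that it is bounded above on each $X_n$, and that $E_P[u]=Z$ almost surely. Therefore,
\begin{equation}\label{approx}
E_{Q_k}[v]\to E_P[u]\quad\mbox{in probability}.
\end{equation}
Taking $P=Q_k=\delta_x$ gives $u(x)=v(x)$ almost surely for $x\in D$.

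Finally, let $P_k\to P$ on $X_n$. By (\ref{approx}), applied to $P_k$, there is $Q'_k\in\mathscr{Q}_{n+1}$ within $1/k$ of $P_k$ such that $|E_{Q_k'}[v]-E_{P_k}[u]|\le1/k$ with probability at least $1-1/k$. Now $(*)$ for $Q_k'$ and $Q_k$, together with (\ref{approx}), gives $E_{P_k}[u]\to E_P[u]$ in probability. $\blacksquare$

\vspace{12pt}
A real function $U$ on a family of menus that is closed under mixtures is {\bf affine} if $U((1-t)A+tB)=(1-t)U(A)+tU(B)$. Its range is an interval, which has two consequences. First, two affine functions that represent the same weak order are positive affine transformations of each other. Second, $U$ is continuous in any topology in which the weak order that it represents is closed, because each set $\{U\ge c\}$ or $\{U\le c\}$ is empty, the whole family, or a contour set.

\head{Lemma 4} Let $\succsim$ be an independent and monotone weak order on $\mathscr{M}$ that is sequentially continuous with exhaustion $(X_n)$. Then $\succsim$ has an affine representation $U$ with $U(\delta_a)=0$. It is continuous on the menus on each $X_n$, and $U(B)\le U(A)$ whenever $B$ lies in the closed convex hull $\clco A$.

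\head{Proof} Let $A$ have $k$ members, and let $A^{(m)}$ be the set of averages of $m$ members of $A$, with repetitions allowed. In a list of $(k+1)m$ members of $A$, some member appears at least $m$ times. Hence,
\[\tfrac{1}{k+1}A+\tfrac{k}{k+1}A^{(km)}=A^{((k+1)m)}=\tfrac{1}{k+1}A^{(m)}+\tfrac{k}{k+1}A^{(km)},\]
and independence implies $A\sim A^{(m)}$.

Now let $A,B\in\mathscr{M}$ and $B\subset\clco A$. Choose increasing finite sets $A_j\subset A$ with $A_j\to A$. The sets $A_j^{(j!)}$ increase to a dense subset of $\clco A$, and so there are $B_j\subset A_j^{(j!)}$ with $B_j\to B$. All these menus are on one $X_n$, and $A_j\sim A_j^{(j!)}\succsim B_j$. Thus $A\succsim B$.

It follows that $\succsim$ induces a weak order on the mixture set $\{\clco A\,|\,A\in\mathscr{M}\}$. This weak order is independent. It is mixture continuous, because any three menus are on one $X_n$. The mixture space theorem (Herstein and Milnor, 1953; Kreps, 1988, Chapter 5) gives an affine representation, which we normalize. Its continuity follows from the observation above. $\blacksquare$

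\vspace{12pt}
It remains to formulate uniqueness. For any countable set $D\ni a$, dense or not, let $W_D=\{w\in\mathbb{R}^D\,|\,w(a)=0\}$. Let $H_D$ consist of the functions $\alpha h_A$ on $W_D$, where $\alpha>0$ and $A$ is a finite menu of simple lotteries on $D$. Since $th_A=h_{tA+(1-t)\delta_a}$ on $W_D$, any two members of $H_D$ can be written with the same $\alpha$. Hence, $H_D$ is closed under sums and maxima. The identity $(f-g)^+=\max\{f,g\}-g$ shows that $L_D=H_D-H_D$ is a vector lattice.

A {\bf test function} is a Borel function $F:W_D\to[0,\infty]$ such that $F(0)=0$ and $F(tw)=tF(w)$ for $t>0$. Two mean-continuous random utilities $(u,\mu)$ and $(u',\mu')$ are {\bf equivalent} if there is $\alpha>0$ such that
\[\int F\big((u-u(a))|_D\big)\,d\mu=\alpha\int F\big((u'-u'(a))|_D\big)\,d\mu'\]
for every countable $D\ni a$ and every test function $F$. For nonrandom utilities, this means equality up to a positive affine transformation.

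\head{Lemma 5} Let $v,v'$ be measurable maps from measure spaces $(\Omega,\mu)$ and $(\Omega',\mu')$ into $W_D$, with integrable coordinates. If $\int F(v)\,d\mu=\int F(v')\,d\mu'$ for all $F\in H_D$, then the same holds for all test functions $F$.

\head{Proof} The equality extends to $L_D$. Enumerate $D$ as $(x_i)$, and choose $c_i>0$ such that $N(w)=\sum_ic_i|w(x_i)|$ has a finite integral for both $v$ and $v'$. The partial sums $N_j$ belong to $L_D$. On $\Sigma=\{N=1\}$, define
\[m(E)=\int_{\{0<N(v)<\infty\}}1_E\big(v/N(v)\big)N(v)\,d\mu,\]
and define $m'$ likewise. These are finite measures of equal mass. For $F\in L_D$ and for test functions $F$, we have $\int F\,dm=\int F(v)\,d\mu$, and similarly for $m'$. It suffices to show that $m=m'$.

For $f\in L_D$, the function $\min\{kf^+,N_j\}$ belongs to $L_D$. Letting $j,k\to\infty$ gives $m(f>0)=m'(f>0)$. The sets $\{f>0\}$ are closed under finite intersections. In the $\sigma$-algebra that they generate, $w(x_i)/N_j(w)$ is measurable on $\{N_j>0\}$, and it tends to $w(x_i)$ on $\Sigma$. Hence, they generate the Borel sets of $\Sigma$, and $m=m'$. $\blacksquare$

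\section{Main Results}
We begin with finite menus. Recall that $X$ is always a separable metric space.

\head{Theorem 1} A weak order on $\mathscr{M}_f$ is independent, monotone and sequentially continuous if and only if it is represented by a mean-continuous random utility. Any two such representations are equivalent.

\vspace{12pt}
The probability space is supplied by the next lemma, in which $D$ and $\mathscr{Q}$ are as in Lemmas 2 and 3.

\head{Lemma 6} Let $U$ be as in Lemma 4. There are integrable random variables $v(x)$, $x\in D$, on a complete probability space such that $v(a)=0$ and $U(A)=\int h_A(v)\,d\mu$ for every finite menu $A\subset\mathscr{Q}$.

\head{Proof} If $h_B\le h_A$ on $W_D$, then $B\subset\clco A$ by finite-dimensional separation, and so $U(B)\le U(A)$. Since $U$ is affine and $U(\delta_a)=0$, it follows that $I(\alpha h_A)=\alpha U(A)$ is well defined, increasing, additive and positively homogeneous on $H_D$. Thus $I$ extends to a positive linear functional on $L_D$.

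The lattice seminorm $\|f\|=I(|f|)$ is additive on positive elements. Divide $L_D$ by the ideal on which it vanishes, and take the completion. By the theorem of Kakutani (1941), a Banach lattice whose norm is additive on positive elements is isometrically lattice isomorphic to a space $L^1(\nu)$. We obtain a linear map $T:L_D\to L^1(\nu)$ that preserves maxima and satisfies $I(f)=\int Tf\,d\nu$. With $v(x)=Th_{\delta_x}$, we have $Th_A=h_A(v)$, and hence $U(A)=\int h_A(v)\,d\nu$.

If all $v(x)$ vanish, a one-point space will do. Otherwise, restrict $\nu$ to the $\sigma$-finite set on which some $v(x)$ is nonzero, and choose $g>0$ there with $\int g\,d\nu=1$. Replace $v$ by $v/g$, and let $\mu$ be the completion of $g\,d\nu$. $\blacksquare$

\head{Proof of Theorem 1} If $u$ is mean-continuous, then $U_u$ is affine and increases with the menu. Lemma 1 gives sequential continuity.

Conversely, suppose that the axioms hold, and take $U$ and $v$ from Lemmas 4 and 6. For finite menus $A,B\subset\mathscr{Q}$,
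\begin{equation}\label{L1}
\int|h_A(v)-h_B(v)|\,d\mu=2U(A\cup B)-U(A)-U(B).
\end{equation}
Hence, the continuity of $U$ implies $(*)$. Let $u=v^*$ be given by Lemma 3.

Let $P$ be on $X_n$, and let $Q_k\in\mathscr{Q}_{n+1}$ converge to $P$. The sequence $E_{Q_k}[v]=E_{Q_k}[u]$ converges to $E_P[u]$ in probability, and it is Cauchy in $L^1$ by (\ref{L1}). It therefore converges in $L^1$. Approximating each member of a finite menu in this way, we obtain $U=U_u$ on $\mathscr{M}_f$. In particular, $\bar u(x)=U(\delta_x)$ is finite and continuous on each $X_n$, and hence on $X$.

By the continuity of $U$ at $\delta_a$, there is $t>0$ such that
\[tU(A)=U(tA+(1-t)\delta_a)\le1\]
for every finite menu $A$ on $X_{n+1}$. Apply this to finite sets of sure prizes in $D\cap X_{n+1}$. By monotone convergence, $M_n=\sup_{D\cap X_{n+1}}v\ge0$ has integral at most $1/t$. By Lemma 2, $u\le M_n$ on $X_n$. Thus $u$ is mean-continuous.

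If $u'$ is another such representation, then $U_u-U_u(\delta_a)=\alpha(U_{u'}-U_{u'}(\delta_a))$ for some $\alpha>0$. Lemma 5, applied to $\mu$ and $\alpha\mu'$, shows that $u$ and $u'$ are equivalent. $\blacksquare$

\vspace{12pt}
The same construction works on compact menus. For compact $X$, the axioms of the next theorem are those of Dekel, Lipman and Rustichini (2001) for their positive additive representation, apart from nontriviality.

\head{Theorem 2} A weak order on $\mathscr{M}_c$ is independent, monotone and sequentially continuous if and only if it is represented by a mean-continuous and menu-separable random utility. Any two such representations are equivalent.

\head{Proof} The necessity of the axioms follows from Lemma 1, and the uniqueness from Theorem 1. For sufficiency, take $U$ on $\mathscr{M}_c$ from Lemma 4, and construct $v$, $u$ and $M_n$ as above, so that $U=U_u$ on $\mathscr{M}_f$.

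Let $A$ be a menu on $X_n$. By Lemma 2, $M_n\ge S_k(A)\downarrow h_A(u)$. Hence, $h_A(u)$ is measurable and $\int S_k(A)\,d\mu\to U_u(A)$. By monotone convergence, there is a finite $B_k\subset\{Q\in\mathscr{Q}_{n+1}\,|\,\pi(Q,A)<1/k\}$ with
\[\int S_k(A)\,d\mu-1/k\le U(B_k)\le\int S_k(A)\,d\mu.\]
These inequalities survive if $B_k$ is enlarged within the same set, so we may assume that $B_k\to A$. Therefore, $U_u(A)=\lim_kU(B_k)=U(A)$.

Finally, choose increasing finite sets $A_j\subset A$ with $A_j\to A$, and let $A_0$ be their union. Then $\int h_{A_0}(u)\,d\mu=\lim_jU(A_j)=\int h_A(u)\,d\mu$, so that $h_{A_0}(u)=h_A(u)$ almost surely. $\blacksquare$

\vspace{12pt}
Menu-separability cannot be deleted from this statement. If $\omega$ is uniform on $X=[0,1]$ and $u_\omega$ is the indicator of $\{\omega\}$, then $u$ is mean-continuous, but $U_u$ is $0$ on finite menus and $1$ on the menu of all sure prizes.

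We turn to random choice.

\head{Theorem 3} For a random choice rule $\rho$, statements 1) and 2) below are equivalent. If $X$ is locally compact, then they are also equivalent to 3).
\begin{enumerate}[1)]
\item $\rho$ is monotone, linear, extreme and sequentially continuous.
\item $\rho$ maximizes a stochastically continuous random utility $u$.
\item $\rho$ maximizes a mean-continuous random utility $u$.
\end{enumerate}
In 2) and 3), $\rho$ determines the finite-dimensional distributions of the process $(u-u(a))/|u(b)-u(a)|$.

\vspace{12pt}
Thus, for locally compact $X$, every rule that satisfies 1) describes the ex post choices of a decision maker from Theorem 1. Choice frequencies give no information on integrability, and the next lemma creates it by rescaling each realization.

\head{Lemma 7} Let $X$ be locally compact, and let $u$ be stochastically continuous. Then there is a random variable $c>0$ such that $cu$ is mean-continuous.

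\head{Proof} Fix a nonempty compact set $K$. The maximum $M_K=\max_Ku$ is almost surely finite, and it is measurable by the measurable projection theorem. Call an event {\it good for} $K$ if, on that event, $M_K$ is bounded and the family $\{u(x)\,|\,x\in K\}$ is uniformly integrable. We first show that there are good events of probability arbitrarily close to one.

Put $w=M_K-u$, which is nonnegative and lower semicontinuous on $K$, and let
\[\eta_k=\sup_{P\text{ on }K}\int\min\{1,E_P[(w-k)^+]\}\,d\mu.\]
We claim that $\eta_k\to0$. Otherwise, there are lotteries $P_k$ on $K$ for which these integrals stay away from zero. Along a subsequence, $P_k\to P$ and $E_{P_k}[w]\to E_P[w]<\infty$ almost surely. For $k\ge m$, we have $(w-k)^+\le w-\min\{w,m\}$. By the portmanteau theorem, almost surely
\[\limsup_kE_{P_k}[(w-k)^+]\le E_P[w]-E_P[\min\{w,m\}]\]
along this subsequence. The right-hand side tends to zero as $m\to\infty$, and bounded convergence gives a contradiction.

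Next, let $\Phi=\{\phi\in L^2(\mu)\,|\,0\le\phi\le1\}$, a weakly compact convex set. We claim that, for each $k$, some $\phi\in\Phi$ satisfies
\begin{equation}\label{minimax}
\int(1-\phi)\,d\mu+\int\phi\,(w(x)-k)^+\,d\mu\le\eta_k\quad\mbox{for all }x\in K.
\end{equation}
By monotone convergence and weak compactness, it suffices to satisfy these inequalities at finitely many points $x_i$, with $(w(x_i)-k)^+$ replaced by a bounded truncation $f_i$. If this were impossible, finite-dimensional separation would give a probability vector $(p_i)$ such that, with $f=\sum_ip_if_i$,
\[\int(1-\phi+\phi f)\,d\mu>\eta_k\quad\mbox{for all }\phi\in\Phi.\]
For the indicator of $\{f\le1\}$, however, the left-hand side is $\int\min\{1,f\}\,d\mu\le\eta_k$. This proves the claim.

Choose $k_i$ with $\eta_{k_i}\le2^{-i}$, and let $\phi_i$ satisfy (\ref{minimax}) for $k_i$. Let $\Omega_m$ be the event that $\phi_i\ge1/2$ for all $i\ge m$. Markov's inequality gives $\mu(\Omega_m)\to1$, and
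\[\sup_{x\in K}\int_{\Omega_m}(w(x)-k_i)^+\,d\mu\le2^{1-i}\quad\mbox{for }i\ge m.\]
Hence, the events $\Omega_m\cap\{|M_K|\le m\}$ are good for $K$, and their probabilities tend to one.

Since $X$ is locally compact, it has an exhaustion $(K_n)$ by compact sets. Subevents of good events are good. By taking countable intersections, we find events of probability arbitrarily close to one that are good for every $K_n$. Thus, up to a null set, $\Omega$ is a disjoint union of such events $E_1,E_2,\ldots$. Choose $c_j>0$ so small that $c_j|M_{K_j}|\le2^{-j}$ on $E_j$ and $c_j\int_{E_j}|u(x)|\,d\mu\le2^{-j}$ for $x\in K_j$. Let $c=c_j$ on $E_j$, and $c=1$ elsewhere. Then $cM_{K_n}^+$ is an integrable upper bound for $cu$ on $K_n$. In the series
\[\int cu(x)\,d\mu=\sum_jc_j\int_{E_j}u(x)\,d\mu,\]
each term is continuous on $K_n$ by Vitali's convergence theorem, and the terms with $j\ge n$ are at most $2^{-j}$ in absolute value there. Hence, the mean of $cu$ is finite and continuous. $\blacksquare$

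\head{Proof of Theorem 3} We use the following result of Gul and Pesendorfer (2006, Theorems 1 and 3). On a finite set of prizes, a monotone, linear, extreme and continuous rule maximizes a real random vector with a countably additive law. Moreover, the rule determines the probability of every Borel set of utility vectors that is invariant under positive affine transformations. The last statement gives our uniqueness claim.

Suppose that 1) holds with exhaustion $(X_n)$. Apply this result to each finite subset of $D$ that contains $a,b$. Since $a$ and $b$ are tied with probability zero, we may normalize the random vector by $v(a)=0$ and $|v(b)|=1$. The normalized laws are unique, and hence consistent. Kolmogorov's extension theorem gives real random variables $v(x)$, $x\in D$, that $\rho$ maximizes on all finite menus in $\mathscr{Q}$.

Put $R=(\delta_a+\delta_b)/2$. For $s\in\,]0,1[$ and finite menus $A,B$, let
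\[C^s(A,B)=\big((1-s)A+sR\big)\cup\big((1-s)B+s\{\delta_a,\delta_b\}\big).\]
We call these two sets its first and second parts. We have $\max\{v(a),v(b)\}=E_R[v]+1/2$. Hence, for $A,B\subset\mathscr{Q}$, the maximal expected utility in the first part exceeds that in the second by
\begin{equation}\label{gap}
(1-s)(h_A(v)-h_B(v))-s/2.
\end{equation}
Let $A_k,B_k\subset\mathscr{Q}_n$ converge to $P$. Then $C^s(A_k,B_k)$ converges to the three-point menu $C^s(P,P)$, whose first part is the midpoint of its other two points. By extremeness and continuity, the probability of choosing from the first part of $C^s(A_k,B_k)$ tends to zero. By (\ref{gap}),
\[\mu\Big(h_{A_k}(v)-h_{B_k}(v)>\frac{s}{2(1-s)}\Big)\to0.\]
Since $s$ is arbitrary and $A_k,B_k$ can be interchanged, $(*)$ holds. Let $u=v^*$ be given by Lemma 3.

We must show that $\rho$ maximizes $u$ on all finite menus. Let $A$ be a finite menu on $X_n$ with at least two members. Let $P\in A$ and $B=A\setminus\{P\}$. Approximate $P$ by $Q_k\in\mathscr{Q}_{n+1}$, and approximate $B$, member by member, by $B_k\subset\mathscr{Q}_{n+1}$. By (\ref{gap}), the first part of $C^s(Q_k,B_k)$ is chosen with probability at most $\mu(E_{Q_k}[u]-h_{B_k}(u)\ge s/2)$. For small $s$ and large $k$, the two parts of this menu stay a fixed positive distance apart. Letting $k\to\infty$ and then $s\to0$, and using the continuity of $\rho$ and the stochastic continuity of $u$, we obtain
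\[\rho_A(P)\le\mu\big(E_P[u]>h_{A\setminus\{P\}}(u)\big).\]
As $P$ ranges over $A$, the events on the right are disjoint, and the numbers on the left sum to one. Hence, all these inequalities are equalities, and 2) holds.

Suppose that 2) holds. Each finite menu almost surely has a unique maximizer and finite expected utilities, so that $\rho$ is monotone, linear and extreme. Take the exhaustion from the definition of stochastic continuity, and let $A_k\to A$ among the finite menus on $X_n$. Let $P_k^*$ and $P^*$ be the random maximizers. Every subsequence has a further subsequence along which $\liminf_kh_{A_k}(u)\ge h_A(u)$ almost surely. Along it, almost surely, every cluster point of $(P_k^*)$ is a maximizer in $A$ by the portmanteau theorem. Since $\pi(P_k^*,A)\to0$ and the maximizer is unique, $P^*_k\to P^*$ almost surely along this subsequence. Therefore, $\rho_{A_k}\to\rho_A$ weakly, and 1) holds.

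Finally, 3) implies 2) by Lemma 1. If $X$ is locally compact, then 2) implies 3) by Lemma 7, because $u$ and $cu$ have the same maximizers. $\blacksquare$

\vspace{12pt}
We now ask when the realizations can be taken to be continuous. A random utility is {\bf continuous} if all its realizations are real-valued and continuous. It is {\bf integrably continuous} if, in addition, $\max_K|u|$ is integrable for every nonempty compact $K$.

For a compact set $K$ and $r>0$, a {\bf $(K,r)$-exchange} is a finite list of pairs $x_i,y_i\in K$, $i=1,\ldots,m$, with $d(x_i,y_i)<r$. With it we associate
\[P=\frac1m\sum_{i=1}^m\delta_{x_i},\qquad B=\{P\}\cup\Big\{P+\frac1m(\delta_{y_i}-\delta_{x_i})\,\Big|\,i=1,\ldots,m\Big\}.\]
Here $P$ is a raffle with $m$ tickets, and $B$ adds the right to replace the prize on one ticket by a nearby prize. A weak order is {\bf exchange continuous} if, for every compact $K$ and all $C\succ C'$, there is $r>0$ such that every $(K,r)$-exchange satisfies
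\begin{equation}\label{ex1}
\tfrac{m}{m+1}P+\tfrac{1}{m+1}C\succsim\tfrac{m}{m+1}B+\tfrac{1}{m+1}C'.
\end{equation}
That is, however many tickets there are, this right is worth no more than a fixed improvement on one ticket.

For random choice, put $R=(\delta_a+\delta_b)/2$ again, and let
\[B'=\tfrac12B+\tfrac12R,\qquad B''=\big\{\tfrac12P+\tfrac12R\pm\tfrac{\varepsilon}{2m}(\delta_b-\delta_a)\big\}.\]
A rule $\rho$ is {\bf exchange continuous} if, for every compact $K$ and $\varepsilon\in\,]0,1/2[$, there is $r>0$ such that $\rho_{B'\cup B''}(B')\le\varepsilon$ for every $(K,r)$-exchange.

\head{Theorem 4} Let $X$ be locally compact.
\begin{enumerate}[1)]
\item A weak order on $\mathscr{M}$ is represented by an integrably continuous random utility if and only if it is independent, monotone, sequentially continuous and exchange continuous.
\item A random choice rule maximizes a continuous random utility if and only if it is monotone, linear, extreme, sequentially continuous and exchange continuous.
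\end{enumerate}

\head{Proof} If $u$ represents the weak order, then (\ref{ex1}) is equivalent to
\begin{equation}\label{ex2}
\int\max_i\,(u(y_i)-u(x_i))^+\,d\mu\le U_u(C)-U_u(C').
\end{equation}
If $\rho$ maximizes a stochastically continuous $u$, then, since $B'$ and $B''$ are disjoint,
\begin{equation}\label{ex3}
\rho_{B'\cup B''}(B')=\mu\Big(\max_i\,(u(y_i)-u(x_i))>\varepsilon|u(b)-u(a)|\Big).
\end{equation}

Let $(K_n)$ be an exhaustion by compact sets. With this exhaustion, a continuous random utility is stochastically continuous. An integrably continuous one is also mean-continuous and menu-separable. Thus Theorems 1--3 give the necessity of all axioms other than exchange continuity. The modulus of continuity of each realization on $K$ tends to zero with $r$. Exchange continuity follows from (\ref{ex2}) by dominated convergence, and from (\ref{ex3}) because $u(a)\neq u(b)$ almost surely.

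For sufficiency, take the random utility $u=v^*$ constructed in the proof of Theorem 1, 2 or 3, and put
\[O_n(r)=\sup\{|v(x)-v(y)|\,|\,x,y\in D\cap K_n,\ d(x,y)<r\}.\]
In case 1), we may assume that some strict preference exists, since otherwise $u=0$ will do. Then $U_u(C)-U_u(C')$ takes arbitrarily small positive values, and (\ref{ex2}) and monotone convergence give $\int O_n(r)\,d\mu\to0$ as $r\to0$. In case 2), we have $|v(b)-v(a)|=1$, and (\ref{ex3}) gives $O_n(r)\to0$ in probability. Since $O_n(r)$ is monotone in $r$, it tends to zero almost surely in both cases. Hence, almost surely, $v$ is uniformly continuous on every $D\cap K_n$, and $u=v^*$ is real-valued and continuous. We set $u=0$ on the exceptional null set.

In case 1), choose $r$ such that $O_{n+1}(r)$ is integrable, and cover $D\cap K_{n+1}$ by finitely many open $r$-balls with centers $z_i\in D\cap K_{n+1}$. Then $\max_{K_n}|u|\le\max_i|v(z_i)|+O_{n+1}(r)$, which is integrable. $\blacksquare$

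\vspace{12pt}
Our last theorem shows that the value $-\infty$ is needed in Theorem 2, and that exchange continuity is not redundant in either model. For weak orders, it cannot be replaced by a change of topology.

\head{Theorem 5} Let $X=[0,1]$.
\begin{enumerate}[1)]
\item There is an independent, monotone and closed weak order on $\mathscr{M}_c$ with the following property. For no positive measure space $(S,\nu)$ and functions $w_s:X\to\mathbb{R}$ is $\int h_A(w_s)\,d\nu(s)$ a finite-valued representation of it, even on the menus that consist of simple lotteries.
\item There is no topology on $\mathscr{M}$ such that an independent and monotone weak order is closed if and only if it is represented by a continuous random utility. The same is true for integrably continuous random utilities.
\item There is a monotone, linear, extreme and continuous random choice rule that maximizes no random utility with bounded realizations.
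\end{enumerate}

\head{Proof} Let $(q_j)_{j\ge1}$ enumerate the rationals in $[-1,1]$, let $t$ be uniform on $[0,1]$, and define
\[u_t(x)=-\sum_j2^{-j}|x-t-q_j|^{-1/2}.\]
This is a nonpositive random utility. The function $z\mapsto\int_0^1|z-t|^{-1/2}dt$ is bounded and continuous, and so $u$ is mean-continuous.

We verify that $u$ is menu-separable. Let $A_0$ be a countable dense subset of a menu $A$, and put $g(t)=h_{A_0}(u_t)$, an integrable function. By 1) of Lemma 1, each $P\in A$ satisfies $E_P[u_s]\le g(s)$ for almost all $s$. Considering the cases $|z-t|\ge2r$ and $|z-t|<2r$ separately, we find that
\[\frac1{2r}\int_{t-r}^{t+r}|z-s|^{-1/2}ds\le3|z-t|^{-1/2}.\]
Hence, whenever $E_P[u_t]$ is finite, dominated convergence shows that the average of $E_P[u_s]$ over $[t-r,t+r]$ tends to $E_P[u_t]$ as $r\to0$. At every Lebesgue point $t\in\,]0,1[$ of $g$, it follows that $E_P[u_t]\le g(t)$ for all $P\in A$. Thus $h_A(u)=g$ almost surely. By Theorem 2, $u$ represents an independent, monotone and closed weak order $\succsim$ on $\mathscr{M}_c$.

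Take $a=0$ and $D=\mathbb{Q}\cap[0,1]$. By an interval we mean a nondegenerate closed interval with endpoints in $D$. Let $Z$ be the set of $w\in W_D$ such that, for every interval $I$ and every $k\in\mathbb{N}$, some interval $J\subset I$ satisfies $\sup_{J\cap D}w<-k$. This Borel set is invariant under positive scaling, and contains no bounded function. Each $u_t$ is upper semicontinuous and equals $-\infty$ on a dense set. Therefore, $(u_t-u_t(0))|_D\in Z$ for almost all $t$.

Suppose that $\int h_A(w_s)\,d\nu$ represents $\succsim$ on the finite menus of simple lotteries. Subtracting $w_s(0)$ and rescaling $\nu$, we may assume that $w_s(0)=0$ and that this integral equals $U_u(A)-U_u(\delta_0)$. Apply Lemma 5 to the test functions that equal $\infty$ on $Z$ and on $W_D\setminus(Z\cup\{0\})$, respectively, and vanish elsewhere. We obtain
\begin{equation}\label{Z}
w_s|_D\in Z\cup\{0\}\mbox{ for almost all }s,\qquad\nu(w_s|_D\in Z)>0.
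\end{equation}
In particular, no continuous random utility represents $\succsim$, even on $\mathscr{M}_f$.

To prove 1), suppose that the representation holds on all menus of simple lotteries. This family is closed under mixtures, and so the equality with $U_u-U_u(\delta_0)$ holds on it. For an interval $J$, the menu $\{\delta_x\,|\,x\in J\}$ is the limit of increasing finite menus of sure prizes in $J\cap D$. The continuity of $U_u$ gives
\[\int\sup_Jw_s\,d\nu=\int\sup_{J\cap D}w_s\,d\nu<\infty.\]
Hence, for almost all $s$, the two suprema agree for every $J$. By (\ref{Z}), there is such an $s$ with $w_s|_D\in Z$. For this $s$, we can choose nested intervals $J_k$ with $\sup_{J_k}w_s<-k$. They have a common point, at which $w_s$ cannot be real. This proves 1).

To prove 2), suppose that $\tau$ is such a topology. For continuous $f:X\to\mathbb{R}$, the weak order represented by $A\mapsto h_A(f)$ is $\tau$-closed, and so this affine function is $\tau$-continuous. These functions are continuous and separate points on the compact metric space of convex menus, and therefore they generate its topology. It follows that $A\mapsto\clco A$ is continuous from $\tau$ to the Hausdorff metric. By Lemma 4, $U_u(A)=U_u(\clco A)$. Thus $U_u$ is $\tau$-continuous, and $\succsim$ is $\tau$-closed on $\mathscr{M}$. This contradicts the conclusion drawn from (\ref{Z}).

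To prove 3), let $\beta$ be a Brownian motion on $[0,1]$, independent of $t$. Then $u+\beta$ is mean-continuous. For $P\neq Q$, the variable $E_P[\beta]-E_Q[\beta]$ is normal with variance $\int_0^1\big(P(]x,1])-Q(]x,1])\big)^2dx>0$. Hence, $u+\beta$ has no ties almost surely in any given finite menu, and defines a rule that satisfies 1) of Theorem 3. The normalized restriction of $u+\beta$ to $D$ lies in $Z$ almost surely. By the Gul--Pesendorfer uniqueness result, the same is true of any real-valued random utility that this rule maximizes. Its realizations are therefore almost surely unbounded. $\blacksquare$

\section{Comparison with Related Results}
On singletons, the representation in Theorem 1 reads $U_u(P)=E_P[\bar u]$. Thus $\bar u$ is the continuous utility function of Theorem 2 in Hosoya (2023), from whom we have taken the axiom of sequential continuity. As in his paper, this axiom admits unbounded utilities, such as constant relative risk aversion on $]0,\infty[$ with a bounded random coefficient. Hosoya also objects to continuity conditions whose topology depends on the weak order, which is how he reads the result of Dillenberger and Krishna (2014). Theorem 5 shows that, once the utility function is uncertain, no fixed topology can characterize the continuity of its realizations, even for a compact interval of prizes.

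Preference for flexibility goes back to Kreps (1979). The additive representation with finitely many prizes is due to Dekel, Lipman and Rustichini (2001), with the correction of Dekel, Lipman, Rustichini and Sarver (2007). The passage to convex hulls and support functions in Lemmas 4 and 6 is their method. Their countable additivity rests on the compactness of the sphere of normalized utility functions, which is lost when $X$ is infinite.

The result closest to our Theorems 1 and 2 is that of Krishna and Sadowski (2014). For a compact metric prize space, they obtain a finitely additive measure on continuous utility functions. They reach a countably additive representation in their recursive model by using further, dynamic, axioms. Kopylov (2009) treats general prize spaces under an axiom that makes the number of states finite. Theorem 2 needs no axiom of either kind, and does not need $X$ to be compact. Theorem 5 shows why the finitely additive result cannot in general be improved while the states remain continuous, or even real-valued.

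The situation for random choice is similar. Frick, Iijima and Strzalecki (2019) extend the Gul--Pesendorfer theorem to simple lotteries on a separable metric space. Their measure is finitely additive in general, and they obtain continuous utility functions under continuity and finiteness axioms. Ma (2018) uses a finitely additive measure on the continuous functions on an interval, and restricts attention to continuously differentiable functions when discussing countable additivity. Lu and Saito obtain countable additivity for Lipschitz utility functions. With the definitions used here, 3) of Theorem 5 shows that restrictions of this kind do not follow from the four axioms, and Theorem 3 states what does follow. Ahn and Sarver (2013) connect the two models for finitely many prizes and states. For locally compact $X$, Theorems 1 and 3 provide a common class of utility functions for both.

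Several of our tools have classical sources. Lemmas 5 and 6 are close to Choquet's (1969) theory of conical measures. Passing to an envelope along a countable dense set is familiar from separable processes (Doob, 1953) and random closed sets (Matheron, 1975). The point of Lemmas 2 and 3 is that the envelope on prizes also gives the correct value to every lottery. The separation argument in Lemma 7 follows the pattern of the factorization theorem of Nikishin (1970). Related changes of measure that produce uniform integrability appear in Kardaras and \v{Z}itkovi\'c (2013) and in Gao, Leung and Xanthos (2019). Exchange continuity is a behavioral form of the usual modulus-of-continuity criterion for sample paths.

Three restrictions remain. Our lotteries have compact support, as Hosoya's do. We assume monotonicity, so the signed measures that describe a preference for commitment are not covered. Finally, Theorem 4 and the equivalence with 3) in Theorem 3 are proved only for locally compact $X$.

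\section*{References}

\begin{description}
\item{[1]} Ahn, D. S. and Sarver, T. (2013) ``Preference for Flexibility and Random Choice.'' Econometrica 81, pp.341-361.

\item{[2]} Choquet, G. (1969) \textit{Lectures on Analysis}. Benjamin, New York.

\item{[3]} Dekel, E., Lipman, B. L. and Rustichini, A. (2001) ``Representing Preferences with a Unique Subjective State Space.'' Econometrica 69, pp.891-934.

\item{[4]} Dekel, E., Lipman, B. L., Rustichini, A. and Sarver, T. (2007) ``Representing Preferences with a Unique Subjective State Space: A Corrigendum.'' Econometrica 75, pp.591-600.

\item{[5]} Dillenberger, D. and Krishna, R. V. (2014) ``Expected Utility without Bounds --- A Simple Proof.'' Journal of Mathematical Economics 52, pp.143-147.

\item{[6]} Doob, J. L. (1953) \textit{Stochastic Processes}. Wiley, New York.

\item{[7]} Frick, M., Iijima, R. and Strzalecki, T. (2019) ``Dynamic Random Utility.'' Econometrica 87, pp.1941-2002.

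\item{[8]} Gao, N., Leung, D. H. and Xanthos, F. (2019) ``On Local Convexity in $L^0$ and Switching Probability Measures.'' arXiv:1902.00992.

\item{[9]} Grandmont, J-M. (1972) ``Continuity Properties of a von Neumann-Morgenstern Utility.'' Journal of Economic Theory 4, pp.45-57.

\item{[10]} Gul, F. and Pesendorfer, W. (2006) ``Random Expected Utility.'' Econometrica 74, pp.121-146.

\item{[11]} Herstein, I. N. and Milnor, J. (1953) ``An Axiomatic Approach to Measurable Utility.'' Econometrica 21, pp.291-297.

\item{[12]} Hosoya, Y. (2023) ``A Note on the Continuity of Expected Utility Functions.'' arXiv:2310.16806.

\item{[13]} Kakutani, S. (1941) ``Concrete Representation of Abstract (L)-Spaces and the Mean Ergodic Theorem.'' Annals of Mathematics 42, pp.523-537.

\item{[14]} Kardaras, C. and \v{Z}itkovi\'c, G. (2013) ``Forward-Convex Convergence in Probability of Sequences of Nonnegative Random Variables.'' Proceedings of the American Mathematical Society 141, pp.919-929.

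\item{[15]} Kopylov, I. (2009) ``Finite Additive Utility Representations for Preferences over Menus.'' Journal of Economic Theory 144, pp.354-374.

\item{[16]} Kreps, D. (1979) ``A Representation Theorem for `Preference for Flexibility'.'' Econometrica 47, pp.565-577.

\item{[17]} Kreps, D. (1988) \textit{Notes on the Theory of Choice}. Westview Press, Boulder.

\item{[18]} Krishna, R. V. and Sadowski, P. (2014) ``Dynamic Preference for Flexibility.'' Econometrica 82, pp.655-703.

\item{[19]} Lu, J. and Saito, K. ``Repeated Choice: A Theory of Stochastic Intertemporal Preferences.'' Working paper.

\item{[20]} Ma, W. (2018) ``Random Expected Utility Theory with a Continuum of Prizes.'' Working Paper 2018-54, Department of Economics, University of Pretoria.

\item{[21]} Matheron, G. (1975) \textit{Random Sets and Integral Geometry}. Wiley, New York.

\item{[22]} von Neumann, J. and Morgenstern, O. (1944) \textit{Theory of Games and Economic Behavior}. Princeton University Press, Princeton.

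\item{[23]} Nikishin, E. M. (1970) ``Resonance Theorems and Superlinear Operators.'' Russian Mathematical Surveys 25(6), pp.125-187.
\end{description}

\end{document}
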